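\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\C}{\mathbb C}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bmm}{\boldsymbol{m}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\pr}{pr}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{On the Identifiability of Latent Class Models with Tied Sampling Probabilities for Multiple-Systems Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $K$ sources, the family of latent class models with $J$ classes identifies the population size exactly when $2J\leq K$. We ask how far this condition can be relaxed if each source has at most $L\geq2$ distinct sampling probabilities across the classes, with both the values and the pattern of ties unknown. If $2L>K$, it cannot be relaxed at all. If $2L\leq K$, we prove that the family is identifiable whenever $J<K(K-2L+1)/282$. When in addition $L\geq\alpha K$ for a fixed $\alpha>0$, we construct examples showing that this is optimal up to a factor depending only on $\alpha$. Thus, as $K\to\infty$, the number of classes that can be used has order $K$ if $L/K$ tends to a limit above $1/2$, and order $K^2$ if it tends to any limit in $(0,1/2)$.
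\end{abstract}

\section{Introduction}
Multiple-systems estimation infers the size of a population from the overlaps among $K$ incomplete sources. Individuals usually differ in how likely they are to be sampled, and latent class models are a common way to allow for this \citep{MV16}. Heterogeneity can, however, leave the population size unidentified \citep{Link03,HMZ06}. \citet{AG20} proved that the family of models with $J$ classes is identifiable if and only if $2J\leq K$, a condition that several published analyses violate. \citet[Appendix A.6]{ASW24} asked whether further restrictions on the family would change the answer.

The theorem of \citet{AG20} is stated for models in which no two classes share a sampling probability in any source. Its counterexample, adapted from \citet{TMM18}, therefore requires every source to respond differently to more than $K/2$ classes. In this paper we study the opposite restriction, that each source has at most $L$ distinct sampling probabilities. Ties of this kind define restricted latent class models, whose identifiability has been studied when the complete contingency table is observed \citep{GX20,BC24}.

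The closest earlier work that we know of comes from a different field. \citet{GK25} ask how few Fourier coefficients a function on $\mathbb Z_\ell^K$ can have if it equals $1$ at the origin and $0$ on the rest of $\{0,1\}^K$. This is a version of our question with roots of unity in place of sampling probabilities. They prove the lower bounds $K+1$ and $\{\ell/(\ell-1)\}^K$, and the upper bound $\ell^{K/(\ell-1)}$ when $\ell-1$ divides $K$. Such bounds transfer to latent class models. When $L$ is about $\alpha K$ for a fixed $\alpha<1/2$, they place the smallest nonidentifiable number of classes between a multiple of $K$ and $L^{\lceil K/(L-1)\rceil}$. The exponent of $K$ could then be anything from $1$ to about $1/\alpha$.

We show that the exponent is $2$ for every such $\alpha$, through two contributions. The first and main contribution is a lower bound of order $K(K-2L+1)$ on the number of classes in any counterexample, valid whenever $2L\leq K$. The second is a pair of constructions that attain this order throughout the range $\alpha K\leq L\leq K/2$. As a by-product, we find the order of the minimal Fourier sparsity over $\C$ in the problem of \citet{GK25} when $\alpha K\leq\ell\leq K$.

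\section{Preliminaries}
\subsection{Model Description}
We use the notation of \citet{AG20}. There are $K\geq2$ sources and $N$ individuals. Each individual independently draws sampling probabilities $\lambda=(\lambda_1,\ldots,\lambda_K)$ from a mixing distribution $Q$ on $(0,1]^K$. Given $\lambda$, the sources act independently, and source $k$ records the individual with probability $\lambda_k$. The inclusion pattern $\bh\in\{0,1\}^K$ then has probability
\[
\pi_{Q,\bh}=E_Q\Big\{\prod_{k=1}^K\lambda_k^{h_k}(1-\lambda_k)^{1-h_k}\Big\}.
\]
Only individuals with patterns in $H^*=\{0,1\}^K\setminus\{(0,\ldots,0)\}$ are observed. We write $\pi_{Q,0}$ for the probability of being missed, and $\tilde\bpi_Q=\{\pi_{Q,\bh}/(1-\pi_{Q,0})\}_{\bh\in H^*}$ for the distribution of an observed pattern.

\subsection{Identifiability and Mixed Moments}
\label{sec:moments}
Estimating $N$ requires recovering $\pi_{Q,0}$ from $\tilde\bpi_Q$, which leads to the following definition \citep{Link03,AG20}.

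\begin{definition}
A family $\QQ$ of mixing distributions is identifiable if any $Q,R\in\QQ$ with $\tilde\bpi_Q=\tilde\bpi_R$ have $\pi_{Q,0}=\pi_{R,0}$.
\end{definition}

Let $\bmm_Q=\{E_Q(\prod_k\lambda_k^{h_k})\}_{\bh\in H^*}$ be the vector of mixed moments. Theorem 1 of \citet{AG20} and its proof show that $\tilde\bpi_Q=\tilde\bpi_R$ if and only if $\bmm_Q=A\bmm_R$ for some $A>0$, and that in this case $A=(1-\pi_{Q,0})/(1-\pi_{R,0})$.

\subsection{Latent Class Models with Ties}
We say that a set of points has \emph{at most $L$ levels} if each coordinate takes at most $L$ values on it. Let $\QQ_{J,L}$ be the family of distributions on $(0,1]^K$ whose support has at most $J$ points and at most $L$ levels. The values, and the classes that share them, may differ between sources and between members of the family. For example, suppose that classes are defined by many binary attributes, and that each source is sensitive to at most $q$ of them. The model then has at most $2^q$ levels, however many classes there are.

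If $L\geq J$, then $\QQ_{J,L}$ contains all models with $J$ classes. If $L=1$, the sources are independent, so we assume that $L\geq2$. Let $J_{K,L}$ be the smallest $J$ for which $\QQ_{J,L}$ is not identifiable. Since the families are nested, $\QQ_{J,L}$ is identifiable exactly when $J<J_{K,L}$.

\section{Verifying Identifiability via Generating Polynomials}
We first turn the moment criterion into a polynomial identity. Write $[K]=\{1,\ldots,K\}$, and for $I\subseteq[K]$ define the multilinear polynomial
\[
\Phi_I(\lambda)=\prod_{k\in I}(1+\lambda_ks_k)
\]
in the indeterminates $s_I=(s_k)_{k\in I}$. We abbreviate $\Phi_{[K]}$ to $\Phi$.

\begin{lemma}
\label{lem:identity}
$\QQ_{J,L}$ is not identifiable if and only if there are finite non-negative measures $\mu^+,\mu^-$ on $(0,1]^K$, each supported on a set with at most $J$ points and at most $L$ levels, such that
\begin{equation}
\label{eq:identity}
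\int\Phi(\lambda)\,d\mu^+(\lambda)-\int\Phi(\lambda)\,d\mu^-(\lambda)=1.
\end{equation}
\end{lemma}
\begin{proof}
The equation $\bmm_Q=A\bmm_R$ says that $\int\Phi\,dQ-A\int\Phi\,dR=1-A$. If $\pi_{Q,0}\neq\pi_{R,0}$, we may assume that $A<1$, and dividing by $1-A$ gives \eqref{eq:identity}. Conversely, the constant term of \eqref{eq:identity} shows that $\mu^+$ and $\mu^-$ have masses $a+1$ and $a$ for some $a\geq0$. The coefficient of $s_1$ shows that $a>0$. The normalized measures satisfy $\bmm_Q=A\bmm_R$ with $A=a/(a+1)\neq1$.
\end{proof}

For a finite nonempty set $\Omega\subset(\C\setminus\{0\})^K$, let $W_I$ be the complex span of $\{\Phi_I(\lambda)\mid\lambda\in\Omega\}$. We say that $\Omega$ \emph{represents $1$} if $1\in W_{[K]}$. The next lemma is a known elimination argument. It appears in the second proof of Theorem 3.6 of \citet{GK25}, and its greedy form is used to bound the Davenport constant \citep{AGP94}.

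\begin{lemma}
\label{lem:greedy}
Suppose that $\Omega$ has at most $\ell$ levels and represents $1$. Then its projection to the first $K-1$ coordinates has a subset of at most $(1-1/\ell)|\Omega|$ points that represents $1$. In particular, $|\Omega|\geq K+1$.
\end{lemma}
\begin{proof}
Substitute $s_K=-1/a$, where $a$ is the most frequent value of $\lambda_K$. This removes the terms with $\lambda_K=a$ and rescales the others. After $K$ such steps at least one term must remain.
\end{proof}

When $K/\ell$ is bounded, iterating Lemma \ref{lem:greedy} gives only a bound linear in $K$. Our main tool is the following quadratic bound.

\begin{theorem}
\label{thm:points}
If $\Omega\subset(\C\setminus\{0\})^K$ has at most $\ell$ levels and represents $1$, then $|\Omega|\geq\ell(K-\ell)/35$.
\end{theorem}

The proof has two steps. Let $F$ be an algebraic closure of the field $\C(t)$ of rational functions, and let $FW_I$ be the span of $W_I$ over $F$. A vector $y\in(F\setminus\C)^I$ describes an algebraic curve along which every coordinate in $I$ varies. The first step shows that a small set which represents $1$ also represents a whole curve, once a few coordinates are discarded. The second step shows that a small set cannot represent such a curve in many more than $\ell$ coordinates.

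\begin{lemma}
\label{lem:curve}
If $\Omega$ represents $1$, there are $I\subseteq[K]$ with $|I|\geq K-20|\Omega|/K$ and $y\in(F\setminus\C)^I$ such that $\Phi_I(y)\in FW_I$.
\end{lemma}

\begin{lemma}
\label{lem:degree}
If $\Omega$ has at most $\ell$ levels and $\Phi_I(y)\in FW_I$ for some $y\in(F\setminus\C)^I$, then $|I|\leq\ell+15|\Omega|/\ell$.
\end{lemma}

We prove these lemmas in Appendices 2 and 3, using a factorization established in Appendix 1. Lemma \ref{lem:curve} is in the spirit of results that extract a curve from the Hilbert function of a finite set \citep{BGM94}, although we do not use those results.

\begin{proof}[Proof of Theorem \ref{thm:points}]
We may assume that $K>\ell$. Lemmas \ref{lem:curve} and \ref{lem:degree} give $K-\ell\leq20|\Omega|/K+15|\Omega|/\ell\leq35|\Omega|/\ell$.
\end{proof}

\section{When are Latent Class Models with Ties Identifiable?}
\subsection{The Answer}
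Part (i) of the following theorem combines the counterexample of \citet{AG20} with Lemma \ref{lem:greedy}, and is included for comparison. Parts (ii) and (iii) are the main result. Part (iv) shows that the restriction $L\geq\alpha K$ in (iii) is needed.

\begin{theorem}
\label{thm:main}
Let $K\geq2$ and $L\geq2$.
\begin{enumerate}
\item[(i)] If $2L>K$, then $J_{K,L}=\lfloor K/2\rfloor+1$.
\item[(ii)] If $2L\leq K$, then $J_{K,L}\geq K(K-2L+1)/282$.
\item[(iii)] For each $\alpha>0$ there is a constant $C_\alpha$ such that $J_{K,L}\leq C_\alpha K(K-2L+1)$ whenever $\alpha K\leq L\leq K/2$.
\item[(iv)] If $4L\leq K$, then $J_{K,L}\geq L^2e^{K/(2L)}/130$. In particular, $J_{K,L}/K^2\to\infty$ if $L/K\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the lower bounds. Let $J=J_{K,L}$, and let $\Omega$ be the union of the supports in Lemma \ref{lem:identity}. It has at most $2J$ points and at most $2L$ levels, and it represents $1$. Lemma \ref{lem:greedy} gives $2J\geq K+1$. By Theorem 2 of \citet{AG20}, there is a counterexample with $\lfloor K/2\rfloor+1$ classes, and it has at most $L$ levels if $2L>K$. This proves (i).

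For (ii), apply Theorem \ref{thm:points} with $\ell=2L$ if $4L\geq K$, and with $\ell=\lfloor K/2\rfloor\geq2L$ otherwise. In both cases $\ell(K-\ell)\geq K(K-2L)/4$, so $280J\geq K(K-2L)$. Adding $2J\geq K$ gives (ii).

For (iv), apply Lemma \ref{lem:greedy} $K-4L$ times, and then apply Theorem \ref{thm:points} to the remaining $4L$ coordinates. This gives $2Je^{-(K-4L)/(2L)}\geq4L^2/35$, and (iv) follows because $35e^2/2<130$.

For (iii) we give two constructions. Both interpolate the polynomial $\phi(x)=\Phi(x,\ldots,x)$, which has degree $K$ in $x$ and satisfies $\phi(0)=1$. There are too few levels to recover $\phi(0)$ from values of $\phi$, so we also use its derivatives, a device familiar from private information retrieval \citep{WY07}.

\medskip\noindent
\emph{First construction.} We show that
\begin{equation}
\label{eq:first}
J_{K,L}\leq L+qK,\qquad q=\lfloor K/2\rfloor+1-L,\qquad\text{if }2L\leq K\leq4L-5.
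\end{equation}
Here $1\leq q\leq L-2$. Choose $2(L-q)\geq4$ distinct points of $(0,1)$, which we call simple nodes. Choose distinct $b_1,\ldots,b_q$ strictly between the two middle simple nodes. For small $\epsilon>0$, call the $2q$ points $b_i$ and $b_i+\epsilon$ double nodes. Let
\[
\Pi(x)=\prod_{a\text{ simple}}(x-a)\prod_{b\text{ double}}(x-b)^2,\qquad f(x)=-\frac{\Pi(0)}{x\Pi(x)}.
\]
Since $\Pi$ has degree $2(L+q)\geq K+1$, the residues of $f\phi$ sum to zero. Hence
\begin{equation}
\label{eq:hermite}
1=\sum_{a\text{ simple}}w_a\phi(a)+\sum_{b\text{ double}}\{w_b\phi(b)+w_b'\phi'(b)\},
\end{equation}
where $w_a,w_b$ are the residues of $f$, and $w_b'\neq0$ is the value of $(x-b)^2f(x)$ at $b$.

The $w_a$ alternate in sign along the simple nodes. The numbers $w'_{b_i}$ and $w'_{b_i+\epsilon}$ have the same sign. The ratio $w_b/w_b'$ is the logarithmic derivative of $(x-b)^2f(x)$ at $b$. It equals $2/\epsilon+O(1)$ for $b=b_i$, and $-2/\epsilon+O(1)$ for $b=b_i+\epsilon$. For small $\epsilon$, therefore, $w_{b_i}$ and $w_{b_i+\epsilon}$ have opposite signs. Exactly $L$ nodes have a positive residue, and exactly $L$ have a negative one.

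Fix a double node $b$. Simple nodes of both signs lie on each side of it. We can thus choose a simple node $a$ such that $w_a$ has the sign of $w_b$ and $\theta=w_b'/\{w_b(a-b)\}$ is positive. For small $\epsilon$ we also have $\theta<1/K$. Let $b^{(k)}$ be the point $(b,\ldots,b)$ with its $k$th coordinate replaced by $a$. By multilinearity,
\[
w_b\phi(b)+w_b'\phi'(b)=w_b\Big\{(1-K\theta)\phi(b)+\theta\sum_{k=1}^K\Phi(b^{(k)})\Big\}.
\]
Substitute this into \eqref{eq:hermite}. There are then $L+qK$ terms with positive weight, and their points use only the $L$ nodes with positive residue as coordinates. The corresponding statement holds for the negative terms. Lemma \ref{lem:identity} gives \eqref{eq:first}.

\medskip\noindent
\emph{Second construction.} We show that
\begin{equation}
\label{eq:second}
J_{K,L}\leq L^2\{6(m+1)\}^m,\qquad m=\lfloor K/L\rfloor,\qquad\text{if }1\leq m<L.
\end{equation}
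We have $\lfloor(L-1)/m\rfloor=\lceil L/m\rceil-1\geq L/(2m)$ and $K<(m+1)L$. The sources can therefore be split into $g=2m(m+1)$ groups, possibly empty, each of size at most $\lfloor(L-1)/m\rfloor$. Any $m$ groups contain at most $L-1$ sources in total. Fix a set $\Lambda$ of $L$ values in $(0,1)$. Let $\Omega$ consist of the points that equal some $a'\in\Lambda$ on a union of at most $m$ groups, and some $a\in\Lambda$ elsewhere. Then
\[
|\Omega|\leq L^2\sum_{i=0}^m\binom gi\leq L^2(eg/m)^m\leq L^2\{6(m+1)\}^m.
\]

For $a\in\Lambda$ and $u=(u_1,\ldots,u_g)$, let $\Psi_a(u)$ be $\Phi$ evaluated at the point that equals $a+u_j$ on group $j$. Let $\Psi_{a,i}(u)$ be its homogeneous part of degree $i$ in $u$. Suppose that $u\in\{0,1\}^g$ has at most $m$ ones. Then $\Psi_a(xu)$ has degree at most $L-1$ in $x$, and it lies in $W_{[K]}$ for the $L$ values $x=a'-a$. Hence all its coefficients $\Psi_{a,i}(u)$ lie in $W_{[K]}$.

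By M\"obius inversion, the value at $(1,\ldots,1)$ of a polynomial of degree at most $m$ is a linear combination of its values at such $u$. Thus $\phi^{(i)}(a)/i!=\Psi_{a,i}(1,\ldots,1)\in W_{[K]}$ for all $i\leq m$ and $a\in\Lambda$. Since $(m+1)L>K$, Hermite interpolation gives $1=\phi(0)\in W_{[K]}$. The coefficients of this representation can be taken to be real. Separating them by sign and applying Lemma \ref{lem:identity} gives \eqref{eq:second}.

\medskip
To finish (iii), let $\alpha K\leq L\leq K/2$. If $K\leq4L-5$, then \eqref{eq:first} gives $J_{K,L}\leq\frac32K(K-2L+1)$. Otherwise $K-2L+1\geq\max(1,K/2-1)\geq K/4$, so $L^2\leq K(K-2L+1)$. Since $m\leq1/\alpha$, the bound \eqref{eq:second} then suffices if $m<L$. If $m\geq L$, then $K\leq1/\alpha^2$, and it suffices to note that $J_{K,L}\leq2^K$. This holds because the polynomials $\Phi(\lambda)$ with $\lambda\in\{1/2,1\}^K$ span all multilinear polynomials.
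\end{proof}

\subsection{The Implications for Restricting Latent Class Models}
Theorem \ref{thm:main} shows that the condition $2J\leq K$ is unaffected by a bound on the number of levels until that bound reaches $K/2$. From there the threshold rises, on average, by order $K$ classes for each level removed. It reaches order $K^2$ as soon as $L/K$ is bounded below $1/2$, and it stays at that order as long as $L/K$ is bounded away from zero. In particular, no restriction of the form $L\leq\alpha K$, with $\alpha>0$ fixed, makes more than order $K^2$ classes identifiable.

The same arguments apply to the problem of \citet{GK25}. A complex function on $\mathbb Z_\ell^K$ has the form $x\mapsto\sum_\lambda\sigma(\lambda)\prod_k\lambda_k^{x_k}$, where each $\lambda_k$ ranges over the $\ell$th roots of unity. It equals $1$ at the origin and vanishes on the rest of $\{0,1\}^K$ exactly when $\sum_\lambda\sigma(\lambda)\Phi(\lambda)=1$. By Lemma \ref{lem:greedy} and Theorem \ref{thm:points}, its Fourier sparsity is then at least $\max\{K+1,\ell(K-\ell)/35\}$. For $\ell\leq K\leq2\ell-2$, their product construction with blocks of sizes $\ell-1$ and $K-\ell+1$ has sparsity at most $\ell(K-\ell+2)$. For larger $K$ we can use our second construction, which works for any $\ell$ distinct complex values. The minimal sparsity therefore has order $K(K-\ell+1)$ for $\max(2,\alpha K)\leq\ell\leq K$, with constants depending only on $\alpha$.

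These results concern orders of magnitude. We have not optimized the constants, and part (ii) exceeds $K/2$ only when $K-2L>140$. It therefore does not justify the analyses with few sources that \citet{AG20} examined. For small $K$ it is better to apply the substitution in Lemma \ref{lem:greedy} to $\mu^+$ and $\mu^-$ in turn. With two levels, for instance, three substitutions remove five classes, so $\QQ_{5,2}$ is identifiable with six sources, compared with ten for unrestricted five-class models. We have also not determined the order of $J_{K,L}$ when $L/K\to0$.

\appendix
\section*{Appendix 1}
This appendix collects the tools used for Lemmas \ref{lem:curve} and \ref{lem:degree}. We write $I+k$ for $I\cup\{k\}$, $I-k$ for $I\setminus\{k\}$, and $\partial_k$ for $\partial/\partial s_k$. A \emph{$p$-random} subset contains each element independently with probability $p$. Define
\[
d_k(I)=\dim W_{I+k}-\dim W_{I-k}.
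\]
For $k\notin I$ and $y\in F$, let $W_I(k,y)$ be the space of multilinear polynomials $U$ in $s_I$, over $F$, such that $(1+ys_k)U\in FW_{I+k}$.

\begin{lemma}
\label{lem:basic}
The following hold.
\begin{enumerate}
\item[(a)] If $y=0$ or $y\notin\C$, then $\dim_FW_I(k,y)=d_k(I)$.
\item[(b)] If $U\in W_I(k,y)$ and $Z\subseteq I$, then the coefficients of $U$ as a polynomial in $s_{I\setminus Z}$ lie in $W_Z(k,y)$.
\item[(c)] For each $I\subseteq[K]$ there is a $p\in(0,1)$ such that a $p$-random $Z\subseteq I$ satisfies
\[
\sum_{k\in I}E\{d_k(Z)\}\leq6p(1-p)|\Omega|\leq\tfrac32|\Omega|.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The map $T_0+s_kT_1\mapsto T_1-yT_0$ sends $\Phi_{I+k}(\lambda)$ to $(\lambda_k-y)\Phi_I(\lambda)$, and $\lambda_k\neq y$ on $\Omega$. It therefore maps $FW_{I+k}$ onto $FW_I$. Its kernel is $(1+ys_k)W_I(k,y)$, which proves (a). Part (b) holds because each coefficient of $\Phi_{I+k}(\lambda)$ with respect to $s_{I\setminus Z}$ is a multiple of $\Phi_{Z+k}(\lambda)$.

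The sum in (c) is the derivative of $E(\dim W_Z)$ with respect to $p$, by the Margulis--Russo formula. Its integral over $(0,1)$ is $\dim W_I-1<|\Omega|$. Since $6p(1-p)$ integrates to $1$, (c) follows.
\end{proof}

Let $\UU$ be a finite family of multilinear polynomials in $s_I$ over $F$, not all zero. For disjoint $B,B'\subseteq I$, define a matrix $M_{B,B'}$ as follows. Its rows are indexed by the sets $S\subseteq B$, and its columns by the pairs $(U,S')$ with $U\in\UU$ and $S'\subseteq B'$. The entry is the coefficient of $\prod_{j\in S\cup S'}s_j$ in $U$, regarded as a polynomial in $s_{B\cup B'}$. The entries are thus polynomials in the remaining variables, and ranks are taken over $F(s_I)$.

Set $\rho(Z)=\rank M_{Z,I\setminus Z}$. By Lemma \ref{lem:basic}(a) and (b),
\begin{equation}
\label{eq:rho}
\rho(Z)\leq d_k(Z)\qquad\text{if }\UU\subseteq W_I(k,y)\text{ and }y\notin\C.
\end{equation}

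The next lemma says that if $\rho$ is small on average, then all but a few variables enter through commuting matrices. The passage from a stable rank to commuting matrices is the idea behind flat extensions of moment matrices \citep{CF96}. See \citet{BT24} for a related factorization of polynomials.

\begin{lemma}
\label{lem:factor}
For each $Z\subseteq I$ one can choose $G=G(Z)\subseteq I$ such that the following hold.
\begin{enumerate}
\item[(a)] With $B=Z\setminus G$ and $B'=I\setminus(Z\cup G)$,
\begin{equation}
\label{eq:factor}
M_{B,B'}=P\prod_{j\in G}\{\Id+(s_j-c_j)Y_j\}\,P'.
\end{equation}
Here $c_j\in\C$, the $Y_j$ are commuting $r\times r$ matrices over $F$ with $1\leq r\leq\rho(Z)$, and $P,P'$ are matrices of rank $r$ over $F$.
\item[(b)] If $Z$ is $p$-random with $0<p<1$, then $E|I\setminus G|\leq2E\{\rho(Z)\}/\{p(1-p)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $M_{B,B'}=M_0+s_iM_1$, then $M_{B+i,B'}$ consists of $M_0$ stacked on $M_1$, and similarly for columns. So $\rank M_{B,B'}$ is nondecreasing in both $B$ and $B'$.

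Start with $B=B'=\emptyset$ and $G=I$, where the rank is $1$. Suppose that there are distinct $i,j\in G$ with $\rank M_{B+i,B'+j}>\rank M_{B,B'}$. Take the first such ordered pair and remove both elements from $G$. Put each of them in $B$ if it belongs to $Z$, and in $B'$ otherwise. Repeat until no such pair exists, and let $\tau$ be the number of steps. If $G$ then has exactly one element, move that element in the same way.

Each pair is chosen without examining whether the elements of the current $G$ belong to $Z$. Given the past, a step therefore raises the rank with probability at least $p(1-p)$. The rank never exceeds $\rho(Z)$, so $p(1-p)E(\tau)\leq E\{\rho(Z)\}-1$. Since $|I\setminus G|\leq2\tau+1$, this proves (b).

Let $M$ be the final matrix and $r$ its rank. If $G$ is empty, \eqref{eq:factor} is a rank factorization. Otherwise $|G|\geq2$, and $M_{B+i,B'+j}$ has rank $r$ for all distinct $i,j\in G$. The row space of $M$ then equals that of $M_{B+i,B'}$, whose entries do not involve $s_i$. This holds for every $i\in G$, so the reduced row echelon form of $M$ has entries in $F$. The same argument applies to columns. Hence $M=PXP'$, where $P,P'$ have rank $r$ over $F$, and $X$ is an $r\times r$ matrix of multilinear polynomials in $s_G$ with $\det X\neq0$. Choose $c\in\C^G$ with $\det X(c)\neq0$. After absorbing $X(c)$ into $P'$, we have $X(c)=\Id$.

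Row and column operations turn $M_{B+i,B'+j}$ into the block matrix with rows $(M,\partial_jM)$ and $(\partial_iM,\partial_i\partial_jM)$. Thus
\[
\rank\begin{pmatrix}X&\partial_jX\\ \partial_iX&\partial_i\partial_jX\end{pmatrix}=r,
\qquad\text{and so}\qquad
\partial_i\partial_jX=(\partial_iX)X^{-1}\partial_jX.
\]
This says that $\partial_j\{(\partial_iX)X^{-1}\}=0$ for all $j\neq i$, so $(\partial_iX)X^{-1}$ depends on $s_i$ alone. Its value at $s_i=c_i$ is $Y_i=(\partial_iX)(c)$. Since $X$ is affine in $s_i$,
\[
X=\{\Id+(s_i-c_i)Y_i\}\,X|_{s_i=c_i}.
\]
Iterating gives \eqref{eq:factor}, with the factors in any order. Comparing two orders shows that the $Y_j$ commute.
\end{proof}

\section*{Appendix 2}
Here we prove Lemma \ref{lem:curve}. Extend the order of vanishing at $t=0$ to a valuation $v$ on $F$, with $v(0)=\infty$. A nonzero element of positive valuation does not lie in $\C$.

\medskip\noindent
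\emph{Step 1: deforming the identity.} Write $1=\sum_{\lambda\in\Omega}\sigma(\lambda)\Phi(\lambda)$. For $k\in[K]$, define polynomials $U_k,T_k$ in $s_{[K]-k}$ by
\[
U_k+s_kT_k=\sum_{\lambda\in\Omega}\sigma(\lambda)\frac{\lambda_k}{\lambda_k-t}\Phi(\lambda).
\]
Then $T_k-tU_k=\sum_\lambda\sigma(\lambda)\lambda_k\Phi_{[K]-k}(\lambda)=\partial_k1=0$, so $U_k\in W_{[K]-k}(k,t)$. Setting $t=0$ shows that every coefficient of $U_k-1$ has positive valuation. Hence $U_k$ has no zero whose coordinates all have non-negative valuation.

Take $p$ and $Z\subseteq[K]$ from Lemma \ref{lem:basic}(c). For each $k$, apply Lemma \ref{lem:factor} to the family $\{U_k\}$ and the set $Z-k$. This gives a set $G_k$ and a rank $r_k$. By \eqref{eq:rho},
\begin{equation}
\label{eq:losses}
\sum_kE|([K]-k)\setminus G_k|\leq12|\Omega|,\qquad\sum_kE(r_k)\leq\tfrac32|\Omega|.
\end{equation}

\medskip\noindent
\emph{Step 2: finding a curve through the origin.} Fix $k$ and $Z$, and use the notation of \eqref{eq:factor}. Make the commuting matrices $Y_j$ simultaneously upper triangular, with diagonal entries $\eta_{1j},\ldots,\eta_{rj}$. We claim that, for some $i$, fewer than $r$ indices $j\in G$ have $v(\eta_{ij})\leq0$.

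If not, there are distinct $j_1,\ldots,j_r$ with $v(\eta_{ij_i})\leq0$. Set $s_{j_i}=c_{j_i}-1/\eta_{ij_i}$, set $s_j=c_j$ for the other $j\in G$, and set $s_j=0$ on $B\cup B'$. All these values have non-negative valuation. The factor indexed by $j_i$ in \eqref{eq:factor} is now triangular with $i$th diagonal entry zero, so the product of these $r$ factors is zero. The entry of $M_{B,B'}$ with $S=S'=\emptyset$ is the value of $U_k$ at our point. This contradicts Step 1 and proves the claim.

Write $\eta_j=\eta_{ij}$ for such an $i$. Since the $Y_j$ commute, there is a vector $\xi\neq0$ with $Y_j\xi=\eta_j\xi$ for all $j\in G$. Choose $\xi_0$ with $P'\xi_0=\xi$. Then $M_{B,B'}\xi_0=P\xi\prod_{j\in G}\{1+(s_j-c_j)\eta_j\}$. Let $V\neq0$ be the polynomial in $s_B$ with coefficient vector $P\xi$. By Lemma \ref{lem:basic}(b),
\begin{equation}
\label{eq:branch}
V\prod_{j\in G}\{1+(s_j-c_j)\eta_j\}\in W_{B\cup G}(k,t).
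\end{equation}
Define
\[
I_k=\{k\}\cup\{j\in G\mid0<v(\eta_j)<\infty\},\qquad D_k=\{j\in G\mid\eta_j=0\}.
\]
Set $y_k=t$, and set $y_j=\eta_j/(1-c_j\eta_j)$ for $j\in I_k-k$. None of these elements lies in $\C$. Taking a nonzero coefficient of \eqref{eq:branch} with respect to the variables outside $I_k$ gives $\Phi_{I_k}(y)\in FW_{I_k}$. Moreover,
\begin{equation}
\label{eq:size}
K-|I_k|\leq|([K]-k)\setminus G_k|+r_k+|D_k|.
\end{equation}

\medskip\noindent
\emph{Step 3: few coordinates vanish on the curve.} We need the following fact. If $W$ is a complex space of multilinear polynomials, then there are at most $\dim W$ indices $k$ for which $FW$ contains a nonzero multiple of $1+ts_k$.

To see this, choose one such multiple for each such index, and fix one of the indices, $k$. The substitution $s_k=-1/t$ is not injective on $FW$. Since $t$ is transcendental, the corresponding minors vanish identically, so the substitution $s_k=c$ fails to be injective on $W$ for every $c\in\C$. For all but finitely many $c$, it leaves the multiples chosen for the other indices nonzero. The fact follows by induction, applied to the image of $W$, which has smaller dimension.

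For $j\neq k$, let $\mathcal E_{kj}$ be the event that $FW_{Z+k+j}$ contains a nonzero multiple of $1+ts_k$ that does not involve $s_j$. If $j\in D_k$, then $\mathcal E_{kj}$ occurs. Indeed, $(Z-k)+j\subseteq B\cup G$, so we can take a nonzero coefficient of \eqref{eq:branch} with respect to the variables in $G\setminus(Z+j)$, and multiply it by $1+ts_k$.

Now fix $j$. If $k\in Z-j$ and $\mathcal E_{kj}$ occurs, then $W_{Z-j}(j,0)$ contains a nonzero multiple of $1+ts_k$. This space is spanned by complex polynomials, and it has dimension $d_j(Z)$. By the fact above, there are at most $d_j(Z)$ such $k$. The event $\mathcal E_{kj}$ depends only on $Z+k+j$, so it is independent of the event $k\in Z$. Therefore $p\sum_{k\neq j}\pr(\mathcal E_{kj})\leq E\{d_j(Z)\}$. Summing over $j$ gives
\[
\sum_kE|D_k|\leq6(1-p)|\Omega|\leq6|\Omega|.
\]
Together with \eqref{eq:losses} and \eqref{eq:size}, this gives $\sum_kE(K-|I_k|)\leq20|\Omega|$. Some choice of $k$ and $Z$ thus has $|I_k|\geq K-20|\Omega|/K$. \qed

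\section*{Appendix 3}
Here we prove Lemma \ref{lem:degree}. We may assume that $|I|>\ell$.

\medskip\noindent
\emph{Step 1: using the levels.} Fix $k\in I$. Let $\Pi_k$ be the monic polynomial, of degree at most $\ell$, whose roots are the distinct values of $\lambda_k$ on $\Omega$. By the proof of Lemma \ref{lem:basic}(a), the space $W_{I-k}(k,y_k)$ consists of the sums $\sum_\lambda\gamma(\lambda)\Phi_{I-k}(\lambda)$ for which $\gamma:\Omega\to F$ satisfies
\[
\sum_{\lambda\in\Omega}\gamma(\lambda)(\lambda_k-y_k)\Phi_{I-k}(\lambda)=0.
\]
Let $\psi$ range over a basis of the complex linear relations $\sum_\lambda\psi(\lambda)\Phi_{I-k}(\lambda)=0$. This is also a basis of the relations over $F$. Hence $W_{I-k}(k,y_k)$ is spanned by the family $\UU_k$ of polynomials
\[
\sum_{\lambda\in\Omega}\psi(\lambda)\frac{\Pi_k(y_k)}{\lambda_k-y_k}\Phi_{I-k}(\lambda).
\]
All their coefficients are complex polynomials in $y_k$ of degree at most $\ell-1$. By hypothesis, their span contains $\Phi_{I-k}(y)$.

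Take $p$ and $Z\subseteq I$ from Lemma \ref{lem:basic}(c). For each $k\in I$, apply Lemma \ref{lem:factor} to $\UU_k$ and $Z-k$, obtaining $G_k$ and $r_k$. Put $b_k=|(I-k)\setminus G_k|+2r_k$. As in \eqref{eq:losses}, $\sum_kE(b_k)\leq15|\Omega|$. Fix a set $Z$ for which
\begin{equation}
\label{eq:budget}
\sum_{k\in I}b_k\leq15|\Omega|.
\end{equation}

Choose a finite extension of $\C(t)$ that contains all the $y_j$, the entries of all the matrices $P,P',Y_j$ in these factorizations, and the eigenvalues of all the $Y_j$. It is the field of meromorphic functions on a compact Riemann surface. For a function $f$ in this field, let $(f)_\infty$ be its divisor of poles, and let $\deg f$ be the number of its poles, counted with multiplicity. Constants have degree $0$. A nonconstant function has positive degree, which is unchanged by complex M\"obius transformations.

Let $I_0\subset I$ consist of $\ell$ indices with the smallest values of $\deg y_j$. Put
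\[
\delta=\max_{j\in I_0}\deg y_j>0,\qquad\delta_j=\min(\deg y_j,\delta)\quad(j\in I).
\]
We will show that
\begin{equation}
\label{eq:key}
\sum_{j\in I}\delta_j\leq\ell\delta_k+b_k\delta\qquad(k\in I_0).
\end{equation}
The left side equals $\sum_{j\in I_0}\delta_j+(|I|-\ell)\delta$. Summing \eqref{eq:key} over $k\in I_0$ and using \eqref{eq:budget} therefore gives $\ell(|I|-\ell)\leq15|\Omega|$, which is the lemma.

\medskip\noindent
\emph{Step 2: removing eigenvalues of small degree.} Fix $k\in I_0$, and write its factorization \eqref{eq:factor} as $M=PXP'$. Since $\Phi_{I-k}(y)$ lies in the span of $\UU_k$, some combination $M\xi_0$ of the columns with $S'=\emptyset$ equals $\Phi_G(y)$ times the coefficient vector of $\Phi_B(y)$. Thus $\xi=P'\xi_0$ is nonzero, and $X\xi$ is $\Phi_G(y)$ times a vector over $F$. Since $X(c)=\Id$,
\[
X\xi=\xi\prod_{j\in G}\frac{1+y_js_j}{1+y_jc_j}.
\]
It follows that $Y_j\xi=\eta_j\xi$ for $j\in G$, where $\eta_j=y_j/(1+c_jy_j)$. In particular, $\deg\eta_j=\deg y_j\geq\delta_j$.

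Start with $D=\emptyset$ and $\Theta=\Id$. Suppose that, for some $j\in G\setminus D$, the restriction of $Y_j$ to the image of $\Theta$ has an eigenvalue $\theta_j$ with $\deg\theta_j<\delta_j$. Add $j$ to $D$, replace $\Theta$ by $(Y_j-\theta_j\Id)\Theta$, and repeat. The image of $\Theta$ stays invariant under all the $Y_j$, because they commute. Its dimension falls at each step. It always contains $\xi$, because $\theta_j\neq\eta_j$. The process therefore stops with $|D|<r_k$ and $u=\rank\Theta\geq1$.

For $j\in G\setminus D$, let $\theta_{1j},\ldots,\theta_{uj}$ be the eigenvalues of $Y_j$ on the final image, listed with multiplicity. By construction,
\begin{equation}
\label{eq:heavy}
\deg\theta_{ij}\geq\delta_j.
\end{equation}

\medskip\noindent
\emph{Step 3: counting poles.} For each $j\in D$, apply the map $T\mapsto\partial_jT-\theta_jT|_{s_j=c_j}$ to the entries of $M$. The result is
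\[
M'=P\prod_{j\in G\setminus D}\{\Id+(s_j-c_j)Y_j\}\,\Theta P'.
\]
By Step 1, the poles of all coefficients of the entries of $M'$ are bounded by the divisor
\[
\Delta=(\ell-1)(y_k)_\infty+\sum_{j\in D}(\theta_j)_\infty.
\]
Since $k\in I_0$, we have $\deg y_k=\delta_k$, and so $\deg\Delta\leq(\ell-1)\delta_k+|D|\delta$.

Write $\Theta=\Theta_1\Theta_2$, where the columns of $\Theta_1$ form a basis of the image of $\Theta$. Define $Y_j'$ by $Y_j\Theta_1=\Theta_1Y_j'$. Then
\[
M'=(P\Theta_1)\prod_{j\in G\setminus D}\{\Id+(s_j-c_j)Y_j'\}\,(\Theta_2P'),
\]
and both outer factors have rank $u$. Some $u\times u$ minor of $M'$ therefore equals
\begin{equation}
\label{eq:minor}
\beta\prod_{j\in G\setminus D}\prod_{i=1}^u\{1+(s_j-c_j)\theta_{ij}\},\qquad\beta\neq0.
\end{equation}
Regard this as a polynomial in the variables $s_j-c_j$. Its coefficients, which include $\beta$, are meromorphic functions with poles bounded by $u\Delta$.

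At a point $x$ of the surface, the least order of the coefficients of a polynomial is additive under products, by Gauss's lemma. Applied to \eqref{eq:minor}, this gives
\[
\ord_x\beta+\sum_{j\in G\setminus D}\sum_{i=1}^u\min(0,\ord_x\theta_{ij})\geq-u\Delta(x).
\]
Summing over $x$ and using $\sum_x\ord_x\beta=0$, we obtain $\sum_{i,j}\deg\theta_{ij}\leq u\deg\Delta$. By \eqref{eq:heavy},
\[
\sum_{j\in G\setminus D}\delta_j\leq(\ell-1)\delta_k+|D|\delta.
\]
Finally, add $\delta_k$ for the index $k$, and at most $\delta$ for each index in $D$ or in $(I-k)\setminus G$. Since $2|D|+|(I-k)\setminus G|\leq b_k$, this gives \eqref{eq:key}. \qed

\end{document}
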